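\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=2.9cm]{geometry}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\A}{\mathcal A}
\newcommand{\vol}{\mathsf{vol}}
\DeclareMathOperator{\sign}{sign}

\begin{document}
\title{Randomized admissible meshes: the exact sampling exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An admissible mesh (AM) for a sequence of finite-dimensional function spaces is a sequence of finite sets on which the maximum norm controls the supremum norm with a bounded constant. For arbitrary hierarchical spaces of bounded measurable functions, of dimensions $N_n$, and arbitrary sampling measures, we determine the critical exponent $r^*$ for generating AM's at random. Almost surely, $N_n^a$ independent samples form an asymptotic AM if $a>r^*$, and do not if $a<r^*$.

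The main step shows that a Remez inequality suffices for discretization. Suppose that every function in a real $N$-dimensional space has modulus at least $1/B$ of its norm on a set of probability at least $1/m$. Then for every integer $k\ge1$, order $B^2mN^{1/k}$ samples, up to a squared logarithm, norm the whole space with constant $2(2B)^k$ with high probability. For fixed $B>1$, any exponent below $1/k$ forces a worst-case constant of at least $B^{k+1}/2$, even for deterministic points. We also show that an operator of rank $m$ on the continuous functions of a compact metric space can be replaced by one that uses $O(m^{1+\epsilon})$ function values. The uniform error on each function increases by at most a constant factor, and the constants depend only on $\epsilon$ and the norm of the operator.
\end{abstract}

\noindent\textbf{Keywords:} Admissible meshes, Norming sets, Random sampling, Remez inequality, Sampling discretization

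\section{Introduction}

\subsection{Background}

Let $V_0\subset V_1\subset\cdots$ be spaces of bounded functions on a set $D$, with strictly increasing finite dimensions $N_n$. We are interested in finite sets $\A_n\subset D$ for which
\begin{align}\label{eq:wam}
\sup_{x\in D}|v(x)|&\le k_bN_n^b\max_{x\in\A_n}|v(x)|\quad\forall v\in V_n, & |\A_n|&\le k_aN_n^a .
\end{align}
Such sets form a \emph{weakly admissible mesh} (WAM), and an \emph{admissible mesh} (AM) when $b=0$. Calvi and Levenberg \cite{CL} introduced these notions for polynomials. For polynomials of bounded total degree, AM's with any $a>1$ exist on every polynomially determining compact set \cite{BBCL}, and $a=1$ is attained on convex bodies \cite{DPconvex}. For a general space of dimension $N$, a bounded constant can require exponentially many points \cite{KKT}, while $2N$ points always give a constant $O(\sqrt N)$ \cite{KPUU}. A recent survey is \cite{DKT}.

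Xu and Narayan \cite{XN} formulated \eqref{eq:wam} for general hierarchies and studied which exponents are obtained from i.i.d.\ samples. Their WAM results are expressed through the growth exponent $q^*$ of the Bernstein--Markov factor of a measure $\mu$. Up to an arbitrarily small loss, sampling from $\mu$ gives $(a,b)=(q^*,q^*/2)$, and sampling from the induced Christoffel measure gives $(1,(q^*+1)/2)$. To reach $b=0$ they assume that $D$ is convex and compact and that the functions are smooth, and they obtain a sufficient exponent $p^*$ from weighted coverings of $D$. For polynomials on $[-1,1]^d$ with the Chebyshev measure their estimate is $p^*\le4d$. This leaves the following question: given the spaces and the sampling measures, what is the true exponent at which random points become admissible?

There is a simple obstruction. If some $v\in V_n$ is comparable to its maximum only on a set of probability $1/m$, then about $m$ samples are needed to norm this one function. A bound that rules out such functions is a \emph{Remez inequality}. Temlyakov and Tikhonov \cite{TT} observed that on the torus a norming set implies a Remez inequality. Three approaches are available in the opposite direction.

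First, a union bound over a net of the unit ball shows that $O(mN)$ samples suffice. This is the argument behind the transfer principle of Dai and Prymak \cite[Theorem 5.1]{DP}, and it leaves a gap of $1$ in the exponent $a$.

Second, one can discretize an $L^p$ norm \cite{GR,Kosov,DKM}. For fixed $p$ this takes $m$ samples up to logarithms, and it gives a constant of order $m^{1/p}$, hence a WAM with small positive $b$. A bounded constant would need $p$ of order $\log m$, where those sample bounds are no longer polynomial in $m$.

Third, Dai and Prymak \cite[Theorems 1.2 and 6.1]{DP} reduced the gap to an arbitrary $\epsilon>0$ for hyperbolic cross trigonometric polynomials, and for sums of boundedly many piecewise constant spaces associated with commuting regular partitions. Their work is the closest to ours, and their proof relies on the commuting structure.

\subsection{Contributions of this paper}

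We show that the single-function obstruction always determines the exponent. For a probability measure $\rho$ on $D$ and $B\ge1$, define the \emph{Remez number} of a space $V$ by
\begin{equation}\label{eq:remez}
m_\rho(V,B):=\sup_{0\ne v\in V}\frac1{\rho\{|v|\ge\|v\|_\infty/B\}}\in[1,\infty].
\end{equation}
For a sequence of sampling measures $\rho_n$, set
\begin{equation}\label{eq:rstar}
r^*:=\inf_{B\ge1}\ \limsup_{n\to\infty}\frac{\log m_{\rho_n}(V_n,B)}{\log N_n}.
\end{equation}

\begin{theorem}[Main results]\label{thm:main}
All spaces below consist of real, bounded, measurable functions.
\begin{itemize}
\item Let $\A_n$ consist of $\lceil N_n^a\rceil$ i.i.d.\ samples from $\rho_n$. If $a>r^*$, then with probability $1$ these sets form an asymptotic AM, with a deterministic constant. If $0<a<r^*$, then with probability $1$ they do not; see Theorem \ref{thm:threshold}.
\item Let $\dim V=N$, $m_\rho(V,B)\le m$, and let $k\ge1$ be an integer. If $M/\log_2^2(5M)\ge196B^2mN^{1/k}$, then with probability at least $1-M^{-2}$ a set of $M$ i.i.d.\ samples from $\rho$ norms $V$ with constant $2(2B)^k$; see Theorem \ref{thm:finite}.
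\item For fixed $B>1$ and $k\ge1$, there are spaces of arbitrarily large dimension $N$ with $m_\rho(V,B)=O(N)$ on which every set of at most $c(N/\log N)^{1+1/k}$ points has constant at least $B^{k+1}/2$. Here $c=c(B,k)>0$; see Theorem \ref{thm:sharp}.
\item Let $D$ be a compact metric space and $V_n\subset C(D)$. The infimum of the exponents of all asymptotic AM's equals the infimum of the growth exponents of the ranks of uniformly bounded operators that reproduce $V_n$. It also equals $r^*$ for one suitable measure independent of $n$; see Theorem \ref{thm:optimal}.
\end{itemize}
\end{theorem}

The first two statements need no geometry of $D$ and no smoothness or algebraic structure of the functions. The third shows that $N^{1/k}$ cannot be replaced by $N^{o(1)}$, and in particular not by a power of $\log N$. We make no claim at the endpoint $a=r^*$, and we do not determine the optimal exponents for $b>0$.

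The fourth statement has a version for a single operator (Theorem \ref{thm:operator}): for linear methods of bounded norm, $O(m^{1+\epsilon})$ function values approximate as well in the uniform norm as $m$ arbitrary linear measurements. In particular, an $N$-dimensional normed space with bounded projection constant embeds with bounded distortion into $\ell_\infty^M$ with $M=O(N^{1+\epsilon})$ (Corollary \ref{cor:proj}). We also find that on a compact homogeneous space, uniform random points have the optimal exponent for every invariant hierarchy (Corollary \ref{cor:group}).

The proof follows the part of a function that lies above a level $\theta$. On one event of high probability, and for all functions at once, raising the level by a factor of about $2B$ reduces the $L^2$ norm of this part by a factor of about $B\sqrt{m/M}$. After $k$ steps the remainder is too small to affect the supremum.

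A single step uses tools from learning theory, which we prove in the form needed. They are double sampling \cite{VC,HW}, its margin version \cite{SBWA}, and the perceptron bound for covering numbers \cite{Zhang}; compare also the optimistic rates of \cite{SST}. The exchange of an exponent $1+1/k$ for a constant exponential in $k$ appears in \cite[Theorem 6.1]{DP}, and in a different problem in Mascioni's work on the uniform approximation property \cite{Mascioni}.

Section \ref{sec:notation} fixes notation and computes $r^*$ in examples. Section \ref{sec:trunc} proves the one-step estimate, and Section \ref{sec:ram} derives the results on random meshes. Section \ref{sec:opt} treats operators and the choice of the sampling measure. Section \ref{sec:sharp} contains the lower bound.

\begin{table}[h!]
\centering\small
\begin{tabular}{@{}cl@{}}
\toprule
$\rho$, $D$ & sampling measure and its underlying measurable space\\
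$V$, $N$ & a function space and its dimension\\
$\A$, $M$, $L$ & a set of samples, the number of draws, and $L=\log_2(5M)$\\
$\Gamma(V,\A)$ & comparability constant of $\A$ for $V$\\
$m_\rho(V,B)$, $r^*$ & Remez number \eqref{eq:remez} and its exponent \eqref{eq:rstar}\\
$K_{p,\rho}(V)$, $q^*$ & $L^p$ Bernstein--Markov factor, and its exponent for $p=2$\\
$\Phi_\theta(f)$ & $L^2_\rho$ norm of the part of $|f|$ above the level $\theta$\\
\bottomrule
\end{tabular}
\caption{Frequently used symbols.}
\end{table}

\section{Notation}\label{sec:notation}

\subsection{Function spaces and meshes}

Unless more is assumed, $D$ is a measurable space and $\rho$ is a probability measure on it. Elements of the spaces $V$ and $V_n$ are real, bounded, measurable, and defined at every point. Complex spaces are discussed in Remark \ref{rem:complex}. We write
\[
\|f\|_\infty=\sup_{x\in D}|f(x)|,\qquad \|f\|_{\infty,\A}=\max_{x\in\A}|f(x)|,\qquad \|f\|_{p,\rho}^p=\int|f|^p\,d\rho ,
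\]
and $\langle\cdot,\cdot\rangle$ is the inner product of $L^2_\rho$. The comparability constant of a finite set $\A$ is
\[
\Gamma(V,\A):=\sup_{0\ne v\in V}\frac{\|v\|_\infty}{\|v\|_{\infty,\A}}\in[1,\infty].
\]

\begin{definition}[\cite{XN}]
A \emph{hierarchy} is a nested sequence $\{V_n\}_{n\ge0}$ with finite dimensions $1\le N_0<N_1<\cdots$. Finite sets $\A_n\subset D$ form an \emph{asymptotic AM} with exponent $a$ if $|\A_n|=O(N_n^a)$ and $\limsup_n\Gamma(V_n,\A_n)<\infty$.
\end{definition}

\subsection{The constant $r^*$}

For $p>0$ let $K_{p,\rho}(V):=\sup_{0\ne v\in V}\|v\|_\infty^p/\|v\|_{p,\rho}^p$. The exponent used in \cite{XN} is
\[
q^*=\limsup_{n\to\infty}\frac{\log K_{2,\mu}(V_n)}{\log N_n}.
\]
If $\|v\|_\infty=1$ and $S=\{|v|\ge1/B\}$, then $B^{-p}\rho(S)\le\|v\|_{p,\rho}^p\le\rho(S)+B^{-p}$. Hence
\begin{equation}\label{eq:Kp}
K_{p,\rho}(V)\le B^pm_\rho(V,B),\qquad \frac1{m_\rho(V,B)}\ge\frac1{K_{p,\rho}(V)}-B^{-p}.
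\end{equation}
When $K_{2,\rho}(V)$ is finite, it equals $\|\sum_iv_i^2\|_\infty\ge N$ for an orthonormal basis $\{v_i\}$. Thus $r^*\ge1$ always, and $r^*\ge q^*$ when $\rho_n\equiv\mu$. In fact $r^*$ is the analogue of $q^*$ with $p$ proportional to $\log N_n$.

\begin{proposition}
For any hierarchy and any sampling measures,
\[
r^*=\inf_{t>0}\ \limsup_{n\to\infty}\frac{\log K_{t\log N_n,\,\rho_n}(V_n)}{\log N_n}.
\]
\end{proposition}

\begin{proof}
Denote the limit superior here by $Q(t)$, and the one in \eqref{eq:rstar} by $r(B)$. The first inequality in \eqref{eq:Kp} gives $Q(t)\le t\log B+r(B)$, so $\inf_tQ(t)\le r^*$. If $Q(t)<\infty$, choose $B$ with $t\log B>Q(t)$ and put $p=t\log N_n$. For large $n$ we have $B^p\ge2K_{p,\rho_n}(V_n)$, so the second inequality gives $m_{\rho_n}(V_n,B)\le2K_{p,\rho_n}(V_n)$. Therefore $r^*\le Q(t)$.
\end{proof}

\begin{example}[Total degree polynomials]
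Let $\rho_n\equiv\mu$ have compact support $D\subset\R^d$, on which no nonzero polynomial vanishes identically. Let $V_n=P_n$ be the polynomials of degree at most $n$. Then $r^*=q^*$.

To prove $r^*\le q^*$ we use the familiar device of taking powers, as in \cite{BBCL}. Let $\beta>q^*$ and $s=\lceil\log N_n\rceil$. If $v\in P_n$ then $v^s\in P_{sn}$, and $N_{sn}\le s^dN_n$. So for large $n$,
\[
K_{2s,\mu}(P_n)\le K_{2,\mu}(P_{sn})\le(s^dN_n)^\beta .
\]
With $B=e^\beta$ we have $B^{-2s}\le N_n^{-2\beta}$, and \eqref{eq:Kp} gives $m_\mu(P_n,B)\le2(s^dN_n)^\beta$ for large $n$. Hence $r^*\le\beta$. For these spaces, the sample exponent of the first strategy in \cite{XN} is therefore exactly the threshold for $b=0$.
\end{example}

\begin{example}[Lacunary cosines]
Let $\rho_n\equiv\mu$ be Lebesgue measure on $[0,1]$, and let $V_n$ be spanned by $\cos(2\pi3^jx)$, $0\le j\le n$. Here $q^*=1$. The sum $v$ of these cosines has $\|v\|_\infty=N_n$, and $\|v\|_{p,\mu}\le C_p\sqrt{N_n}$ for each finite $p$ \cite[Chapter V]{Zygmund}. By \eqref{eq:Kp}, $r^*\ge p/2$ for every $p$, so $r^*=\infty$. Thus $q^*$ does not determine $r^*$ in general.
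\end{example}

\begin{example}[Eigenfunctions on rough domains]
Let $D\subset\R^d$ be any nonempty bounded open set, with $\rho_n$ the normalized Lebesgue measure. Let $V_n$ be spanned by the first $n+1$ eigenfunctions of the Dirichlet Laplacian $H$, and let $\Lambda_n$ be the last of their eigenvalues. Comparison with a cube inside $D$ gives $\Lambda_n^{d/2}=O(N_n)$.

Fix a Schwartz function $\varphi$ equal to $1$ on $[0,1]$. By \cite{IMT}, there is $C\ge1$ such that for all $\Lambda\ge1$ the operator $\varphi(H/\Lambda)$ has norm at most $C$ on $L^\infty(D)$, and at most $C\Lambda^{d/2}$ from $L^1(D)$ to $L^\infty(D)$. Let $n$ be large and $v\in V_n$ with $\|v\|_\infty=1$. Since $v=\varphi(H/\Lambda_n)v$, splitting $v$ according to whether $|v|<1/(2C)$ gives
\[
1\le\tfrac12+C\Lambda_n^{d/2}\,\vol\{|v|\ge1/(2C)\}.
\]
Hence $r^*=1$, with no assumption on $\partial D$, although the gradients may be unbounded.
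\end{example}

\section{Kernels and truncated norms}\label{sec:trunc}

From now on $\A=\{X_1,\dots,X_M\}$ denotes i.i.d.\ samples from $\rho$ unless stated otherwise, and $L=\log_2(5M)$. For $\theta\ge0$ define
\[
\Phi_\theta(f):=\big\|(|f|-\theta)_+\big\|_{2,\rho}.
\]

\subsection{Reproducing kernels with bounded mass}

The following setting covers both finite-dimensional spaces and approximation operators.

\begin{definition}\label{def:kernel}
Let $F$ be a linear space of real bounded measurable functions and $\sigma$ a seminorm on $F$, such that $F$ is separable in the norm $\|\cdot\|_\infty+\sigma$. Let $B,m\ge1$. A \emph{$(B,m)$-kernel} for $(F,\sigma,\rho)$ is a family $\{h_x\}_{x\in D}\subset L^2_\rho$ with
\[
\|h_x\|_{1,\rho}\le B,\qquad\|h_x\|_{2,\rho}\le B\sqrt m,\qquad|f(x)-\langle f,h_x\rangle|\le\sigma(f)
\]
for all $x\in D$ and $f\in F$. Measurability of $x\mapsto h_x$ is not required.
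\end{definition}

\begin{lemma}\label{lem:dual}
If $V$ is finite-dimensional and $m_\rho(V,B)\le m<\infty$, then $(V,0,\rho)$ has a $(B,m)$-kernel.
\end{lemma}

\begin{proof}
On $L^2_\rho$ consider the seminorm
\[
P(f)=B\inf_g\big(\|g\|_\infty+\sqrt m\,\|f-g\|_{2,\rho}\big),
\]
where $g$ runs over bounded measurable functions. For $v\in V$ and any such $g$, we have $|v-g|\ge\|v\|_\infty/B-\|g\|_\infty$ on a set of measure at least $1/m$. It follows that $\|v\|_\infty\le P(v)$. In particular $V$ embeds in $L^2_\rho$.

By the Hahn--Banach theorem, $v\mapsto v(x)$ extends to a functional on $L^2_\rho$ dominated by $P$. Since $P(f)\le B\sqrt m\|f\|_{2,\rho}$, it is represented by some $h_x$ with $\|h_x\|_{2,\rho}\le B\sqrt m$. Finally, $\|h_x\|_{1,\rho}\le P(\sign h_x)\le B$.
\end{proof}

Suppose that a $(B,m)$-kernel is given. For $f\in F$ and $\theta\ge0$, let $u=\sign(f)(|f|-\theta)_+$. Then $\|u\|_{2,\rho}=\Phi_\theta(f)$ and $|f-u|\le\theta$, so that
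\begin{equation}\label{eq:split}
|f(x)-\langle u,h_x\rangle|\le B\theta+\sigma(f),\qquad x\in D.
\end{equation}
By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:sup}
\|f\|_\infty\le B\theta+\sigma(f)+B\sqrt m\,\Phi_\theta(f).
\end{equation}

\subsection{Contraction of truncated norms}

\begin{proposition}\label{prop:contract}
Assume that $(F,\sigma,\rho)$ has a $(B,m)$-kernel. Let $M\ge2$ and $\eta:=7BL\sqrt{m/M}$. With probability at least $1-\frac12M^{-2}$, for all $f\in F$ and all $\theta\ge0$,
\begin{equation}\label{eq:contract}
\Phi_{\theta'}(f)\le\eta\,\Phi_\theta(f),\qquad\text{where }\ \theta':=\|f\|_{\infty,\A}+2\sigma(f)+2B\theta .
\end{equation}
\end{proposition}

The proof uses two lemmas. The first is double sampling with a margin \cite{VC,HW,SBWA}.

\begin{lemma}\label{lem:double}
Let $\mathcal P$ be a countable family of pairs $(S,S')$ of measurable subsets of $D$. Suppose that for each $Y\subset D$ with $|Y|\le2M$ there is a family $\mathcal J_Y$ of at most $Q$ subsets of $Y$, such that every $(S,S')\in\mathcal P$ satisfies
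\[
S\cap Y\subset J\subset S'\qquad\text{for some }J\in\mathcal J_Y.
\]
Let $t\ge4$. With probability at least $1-2Q2^{-t}$, every pair with $S'\cap\A=\varnothing$ has $\rho(S)\le2t/M$.
\end{lemma}

\begin{proof}
Let $E$ be the event that the conclusion fails. Draw a second independent sample $X_1',\dots,X_M'$. Let $E'$ be the event that for some pair, $S'\cap\A=\varnothing$ and $X_i'\in S$ for at least $t$ indices $i$. By Chebyshev's inequality, a binomial variable with mean greater than $2t\ge8$ is at least $t$ with probability at least $1/2$. Conditioning on the first sample gives $\Pr[E]\le2\Pr[E']$.

Now exchange $X_i$ and $X_i'$ with probability $1/2$, independently for each $i$. This preserves the joint law, and also the set $Y$ of the $2M$ values. Fix those values. If $E'$ holds after the exchanges, then some $J\in\mathcal J_Y$ contains no $X_i$ and contains $X_i'$ for at least $t$ indices. For a given $J$, this requires that at least $t$ couples have exactly one member in $J$, and that all such couples are ordered in a prescribed way. The probability of this is at most $2^{-t}$. Hence $\Pr[E']\le Q2^{-t}$.
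\end{proof}

The second is the perceptron argument; see \cite{Zhang} for its use in covering estimates.

\begin{lemma}\label{lem:perceptron}
Let $\{g_y\}_{y\in Y}$, $|Y|\le2M$, lie in the unit ball of a real Hilbert space, and let $s\ge1$ be an integer. There is a set $W$ of at most $(4M+1)^{s-1}$ vectors such that for each $z$ in the unit ball, some $w\in W$ satisfies $|\langle z-w,g_y\rangle|\le s^{-1/2}$ for all $y\in Y$.
\end{lemma}

\begin{proof}
Put $\gamma=s^{-1/2}$, and let $W$ consist of all sums of $s-1$ terms from $\{0\}\cup\{\pm\gamma g_y:y\in Y\}$. Start from $w=0$. While $|\langle z-w,g_y\rangle|>\gamma$ for some $y$, add $\gamma\sign(\langle z-w,g_y\rangle)g_y$ to $w$. Each step decreases $\|z-w\|^2$ by more than $2\gamma^2-\gamma^2=1/s$. The process therefore stops after at most $s-1$ steps.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:contract}]
Both sides of \eqref{eq:contract} are continuous in $\theta$, and in $f$ for the norm $\|\cdot\|_\infty+\sigma$. We may thus restrict $f$ to a countable dense set and $\theta$ to the nonnegative rationals. For such $f$ and $\theta$, let $u$ be as in \eqref{eq:split} and put
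\[
\Delta=B\theta+\sigma(f),\qquad R=B\sqrt m\,\Phi_\theta(f).
\]

Fix an integer $s\ge1$ and write $\xi=\Delta+R/\sqrt s$. Let $\mathcal P_s$ be the family of all pairs
\[
S=\{|f|>\alpha+2\xi\},\qquad S'=\{|f|>\alpha\},
\]
where $f$ and $\theta$ vary as above and $\alpha\ge0$ is rational. Given $Y$, let $W$ be the set from Lemma \ref{lem:perceptron} for the vectors $g_y=h_y/(B\sqrt m)$. It does not depend on $f$, $\theta$ or $\alpha$. Apply the lemma to $z=u/\|u\|_{2,\rho}$, or to $z=0$ if $u=0$. Since $\langle u,h_y\rangle=R\langle z,g_y\rangle$, it follows from \eqref{eq:split} that some $w\in W$ satisfies
\[
|f(y)-R\langle w,g_y\rangle|\le\xi,\qquad y\in Y.
\]
The set $J=\{y\in Y:R|\langle w,g_y\rangle|>\alpha+\xi\}$ then satisfies $S\cap Y\subset J\subset S'$. It is empty or a superlevel set of $y\mapsto|\langle w,g_y\rangle|$, so each $w$ gives rise to at most $2M+1$ such sets. Lemma \ref{lem:double} therefore applies to $\mathcal P_s$ with $Q=(5M)^s=2^{sL}$. We take $t=3sL$. The failure probabilities add up to at most
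\[
\sum_{s\ge1}2(5M)^{-2s}=\frac2{25M^2-1}\le\tfrac12M^{-2}.
\]

Assume that none of these failures occurs, and let $g=(|f|-\theta')_+$, where $\theta'=\|f\|_{\infty,\A}+2\Delta$. Letting $\alpha$ decrease to $\|f\|_{\infty,\A}$ gives
\begin{equation}\label{eq:tail}
\rho\{g>2R/\sqrt s\}\le\frac{6sL}M,\qquad s=1,2,\dots
\end{equation}
Moreover $g\le R$ everywhere, by \eqref{eq:sup}. Let $j_0=\lceil\log_4M\rceil$, so that $0\le j_0-1\le(L-2)/2$. Split $D$ into the set $\{g\le2^{1-j_0}R\}$ and the sets $\{2^{1-j}R<g\le2^{2-j}R\}$ for $2\le j\le j_0$. Using \eqref{eq:tail} with $s=4^j$, we get
\[
\int g^2\,d\rho\le\frac{4R^2}M+\sum_{j=2}^{j_0}4^{2-j}R^2\,\frac{6\cdot4^jL}M
\le\big(4+48L(L-2)\big)\frac{R^2}M\le\frac{49L^2R^2}M .
\]
This is \eqref{eq:contract}.
\end{proof}

\section{Randomized admissible meshes}\label{sec:ram}

\subsection{Sampling for a fixed space}

\begin{theorem}\label{thm:finite}
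Let $k\ge1$ be an integer and $B,m\ge1$.
\begin{enumerate}
\item Let $V$ be a real space of dimension $N\ge1$ with $m_\rho(V,B)\le m$. If
\begin{equation}\label{eq:countN}
\frac M{\log_2^2(5M)}\ge196\,B^2\,m\,N^{1/k},
\end{equation}
then with probability at least $1-M^{-2}$,
\[
\|v\|_\infty\le2(2B)^k\|v\|_{\infty,\A},\qquad v\in V.
\]
\item Let $(F,\sigma,\rho)$ have a $(B,m)$-kernel. If
\begin{equation}\label{eq:countm}
\frac M{\log_2^2(5M)}\ge196\,B^2\,m^{1+1/k},
\end{equation}
then with probability at least $1-M^{-2}$,
\[
\|f\|_\infty\le2(2B)^k\big(\|f\|_{\infty,\A}+2\sigma(f)\big),\qquad f\in F.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
In the first case take $F=V$ and $\sigma=0$; a kernel exists by Lemma \ref{lem:dual}. In both cases we work on the event of Proposition \ref{prop:contract}. For $f\in F$ define
\[
\tau=\|f\|_{\infty,\A}+2\sigma(f),\qquad\theta_0=0,\qquad\theta_{j+1}=\tau+2B\theta_j .
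\]
Then $\theta_1=\tau$ and $\Phi_{\theta_{j+1}}(f)\le\eta\,\Phi_{\theta_j}(f)$ for all $j\ge0$. Since $B\le2B-1$, we also have $B\theta_k\le((2B)^k-1)\tau$. It suffices to prove
\begin{equation}\label{eq:goal}
\sqrt m\,\Phi_{\theta_k}(f)\le\tau,
\end{equation}
because \eqref{eq:sup} then gives
\[
\|f\|_\infty\le((2B)^k-1)\tau+\tfrac12\tau+B\tau\le2(2B)^k\tau .
\]

We start with the second statement. Condition \eqref{eq:countm} says that $\eta\le\frac12m^{-1/(2k)}$. From
\[
\Phi_0(f)\le\tau+\Phi_{\theta_1}(f)\le\tau+\tfrac12\Phi_0(f)
\]
we obtain $\Phi_0(f)\le2\tau$. Thus $\sqrt m\,\Phi_{\theta_k}(f)\le2\sqrt m\,\eta^k\tau\le\tau$.

For the first statement, \eqref{eq:countN} says that $\eta\le\frac12N^{-1/(2k)}$. We begin the iteration from the following instance of the $\epsilon$-net theorem \cite{HW}: with probability at least $1-\frac12M^{-2}$,
\begin{equation}\label{eq:net}
\rho\{|f|>\|f\|_{\infty,\A}\}\le12NL/M,\qquad f\in V.
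\end{equation}

To check \eqref{eq:net}, note that any $N+1$ points satisfy a nontrivial relation $\sum_ic_if(y_i)=0$ on $V$, in which we may assume $\sum_ic_i\ge0$. No $f\in V$ has $f(y_i)>1$ exactly when $c_i>0$, since this would give $0<\sum_ic_i(f(y_i)-1)\le0$. By the Sauer--Shelah lemma, the sets $\{f>1\}$ therefore have at most $(2M+1)^N\le2^{NL}$ traces on $2M$ points. Apply Lemma \ref{lem:double} with $S=S'=\{f>1\}$ and $t=3NL$, for $f$ in a countable dense symmetric subset of $V$. Outside an event of probability $2(5M)^{-2}$, each such $f$ with $\|f\|_{\infty,\A}\le1$ has $\rho\{|f|>1\}\le12NL/M$. Fatou's lemma extends this to all $f\in V$ with $\|f\|_{\infty,\A}<1$, and scaling gives \eqref{eq:net}.

Now use the pointwise bound
\[
(|f|-\theta_1)_+\le(\theta_2-\theta_1)\mathbf 1_{\{|f|>\theta_1\}}+(|f|-\theta_2)_+ ,
\]
where $\theta_1=\|f\|_{\infty,\A}$ and $\theta_2-\theta_1=2B\tau$. Together with \eqref{eq:net}, it gives
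\[
\Phi_{\theta_1}(f)\le2B\tau\sqrt{12NL/M}+\tfrac12\Phi_{\theta_1}(f).
\]
Since $4\sqrt{12}\le14$, it follows that $\sqrt m\,\Phi_{\theta_1}(f)\le2\sqrt N\eta\tau$. Hence $\sqrt m\,\Phi_{\theta_k}(f)\le2\sqrt N\eta^k\tau\le\tau$, which is \eqref{eq:goal}.
\end{proof}

\subsection{The critical exponent}

\begin{theorem}\label{thm:threshold}
Let $\{V_n\}$ be a hierarchy, $\{\rho_n\}$ a sequence of probability measures, and $a>0$. Let $\A_n$ consist of $M_n=\lceil N_n^a\rceil$ i.i.d.\ samples from $\rho_n$. The dependence between different $n$ is arbitrary.
\begin{enumerate}
\item If $a>r^*$, there is a deterministic $C<\infty$ such that, with probability $1$, $\Gamma(V_n,\A_n)\le C$ for all large $n$.
\item If $a<r^*$, then $\limsup_n\Gamma(V_n,\A_n)=\infty$ with probability $1$. The same holds for any $O(N_n^a)$ points that each have law $\rho_n$, whether or not they are independent.
\end{enumerate}
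\end{theorem}

\begin{proof}
Let $a>r^*$. Choose $a'\in(r^*,a)$ and $B$ with $m_{\rho_n}(V_n,B)\le N_n^{a'}$ for large $n$. Choose $k$ with $a'+1/k<a$. Then \eqref{eq:countN} holds for large $n$, so
\[
\Pr[\Gamma(V_n,\A_n)>2(2B)^k]\le M_n^{-2}.
\]
As $a>r^*\ge1$, we have $M_n\ge N_n\ge n+1$. The Borel--Cantelli lemma proves the first statement.

Let $a<a'<r^*$ and fix an integer $B\ge1$. For infinitely many $n$ there is a nonzero $v_n\in V_n$ such that $S_n=\{|v_n|\ge\|v_n\|_\infty/B\}$ has $\rho_n(S_n)<N_n^{-a'}$. If $\Gamma(V_n,\A_n)\le B$, then $\A_n$ meets $S_n$. By the union bound, this has probability $O(N_n^{a-a'})$, which tends to $0$ along these $n$. So the event that $\Gamma(V_n,\A_n)\le B$ for all large $n$ has probability $0$. A union over $B$ proves the second statement.
\end{proof}

\begin{remark}[Complex spaces]\label{rem:complex}
Let $V$ be complex of dimension $N$ with $m_\rho(V,B)\le m$. Put $\tilde v(x,\zeta)=\operatorname{Re}(\zeta v(x))$ on $D\times\{1,i\}$, and use the product of $\rho$ with the uniform measure. Then $\|\tilde v\|_\infty\le\|v\|_\infty\le\sqrt2\|\tilde v\|_\infty$. The functions $\tilde v$ form a real space of dimension $2N$ whose Remez number at $\sqrt2B$ is at most $2m$. Thus the first part of Theorem \ref{thm:finite} holds with $(B,m,N)$ replaced by $(\sqrt2B,2m,2N)$ and an extra factor $\sqrt2$ in the constant. Theorem \ref{thm:threshold} holds as stated.
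\end{remark}

\section{Optimal sampling measures}\label{sec:opt}

In this section $D$ is a compact metric space, $C(D)$ is the space of real continuous functions, and $\ell^\infty(D)$ is the space of all real bounded functions.

\subsection{Sampling from a measure induced by an operator}

\begin{lemma}\label{lem:auerbach}
Let $T:C(D)\to\ell^\infty(D)$ be linear, of rank $m\ge1$ and norm at most $\lambda$, where $\lambda\ge1$. There is a Borel probability measure $\rho_T$ with the following properties.
\begin{enumerate}
\item With $\sigma(f)=\|f-Tf\|_\infty$, the triple $(C(D),\sigma,\rho_T)$ has a $(\lambda,m)$-kernel.
\item If $Tv=v$ for all $v$ in a nonzero subspace $V$, and $B>\lambda$, then $m_{\rho_T}(V,B)\le\lambda m/(1-\lambda/B)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The functionals $f\mapsto(Tf)(x)$ are signed measures $t_x$ of total variation at most $\lambda$, and they span a space of dimension $m$. Let $\nu_1,\dots,\nu_m$ be an Auerbach basis of this space. That is, each $\nu_i$ has total variation $1$, and the coefficients of any element are bounded in modulus by its total variation. Set
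\[
\rho_T:=\frac1m\sum_{i=1}^m|\nu_i|.
\]
Then $|t_x|\le\lambda m\rho_T$. The density $h_x=dt_x/d\rho_T$ satisfies $\|h_x\|_{1,\rho_T}\le\lambda$ and $|h_x|\le\lambda m$, hence $\|h_x\|_{2,\rho_T}\le\lambda\sqrt m$. Since $C(D)$ is separable and $\sigma\le(1+\lambda)\|\cdot\|_\infty$, the first property follows.

If $v=Tv$ and $\|v\|_\infty=1$, then
\[
|v(x)|=|\langle v,h_x\rangle|\le\lambda/B+\lambda m\,\rho_T\{|v|\ge1/B\}.
\]
Taking the supremum over $x$ gives the second property.
\end{proof}

\begin{theorem}\label{thm:operator}
Let $T$, $m$ and $\lambda$ be as in Lemma \ref{lem:auerbach}. Let $k\ge1$ be an integer, and suppose that $M/\log_2^2(5M)\ge196\lambda^2m^{1+1/k}$. Draw $X_1,\dots,X_M$ independently from $\rho_T$. With probability at least $1-M^{-2}$ there are $\psi_1,\dots,\psi_M\in\ell^\infty(D)$ such that the operator $T_\A f=\sum_if(X_i)\psi_i$ satisfies
\[
\|T_\A\|\le2(2\lambda)^k,\qquad\|f-T_\A f\|_\infty\le4(2\lambda)^k\|f-Tf\|_\infty\quad\forall f\in C(D).
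\]
\end{theorem}

\begin{proof}
Put $C=2(2\lambda)^k$. By Lemma \ref{lem:auerbach} and Theorem \ref{thm:finite}, with the stated probability
\[
|f(x)|\le C\|f\|_{\infty,\A}+2C\sigma(f)
\]
for all $f$ and $x$. Fix $x$. Consider the subspace of $\R^M\times C(D)$ formed by the pairs $((f(X_i))_i,f)$. On it, the functional with value $f(x)$ is dominated by the seminorm $(y,g)\mapsto C\max_i|y_i|+2C\sigma(g)$. Extending it by the Hahn--Banach theorem gives
\[
f(x)=\sum_i\psi_i(x)f(X_i)+\phi_x(f),\qquad\sum_i|\psi_i(x)|\le C,\qquad|\phi_x(f)|\le2C\sigma(f).
\]
Both bounds follow on taking the supremum over $x$.
\end{proof}

\begin{corollary}\label{cor:proj}
Let $E$ be a real normed space of dimension $N\ge2$ whose absolute projection constant is at most $\lambda$. For each integer $k\ge1$, $E$ embeds into $\ell_\infty^M$ with distortion at most $2(2\lambda)^k$, for some
\[
M\le C\lambda^2N^{1+1/k}\log^2(\lambda N),
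\]
where $C$ is an absolute constant.
\end{corollary}

\begin{proof}
Embed $E$ isometrically in $C(D)$, where $D$ is the dual unit ball. Apply Theorem \ref{thm:operator} to a projection $T$ onto $E$ of norm at most $\lambda$. Then $T_\A v=v$ on $E$, so $\|v\|_{\infty,\A}\le\|v\|_\infty\le2(2\lambda)^k\|v\|_{\infty,\A}$.
\end{proof}

The finite-dimensional $P_\lambda$ problem asks for $M=N$ with a distortion depending only on $\lambda$. Zippin \cite{Zippin} proved this for $\lambda$ close to $1$. Corollary \ref{cor:proj} applies to every $\lambda$, but it does not reach $M=N$.

\subsection{The optimal exponent of a hierarchy}

For a hierarchy $V_n\subset C(D)$ define three numbers, with $\inf\varnothing=\infty$.
\begin{itemize}
\item $a_{\rm mesh}$ is the infimum of the exponents of all asymptotic AM's.
\item $a_{\rm rank}$ is the infimum of all $a$ for which there are uniformly bounded operators $T_n:C(D)\to\ell^\infty(D)$ of rank $O(N_n^a)$, with $T_nv=v$ on $V_n$ for all large $n$.
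\item $a_{\rm Remez}$ is the infimum of $r^*$ over all sequences of Borel probability measures.
\end{itemize}
The operators $T_n$ are abstract de la Vall\'ee Poussin operators. Their connection with norming sets was studied by Kashin, Konyagin and Temlyakov \cite{KKT} and by Kosov and Temlyakov \cite{KT}. Lemma \ref{lem:auerbach} and the net argument would give $a_{\rm mesh}\le a_{\rm rank}+1$. In fact there is no loss.

\begin{theorem}\label{thm:optimal}
For every hierarchy $V_n\subset C(D)$,
\[
a_{\rm mesh}=a_{\rm rank}=a_{\rm Remez}.
\]
Moreover, there is a probability measure $\mu$ such that $r^*$ takes this value for $\rho_n\equiv\mu$. For each $a>a_{\rm mesh}$, the first $\lceil N_n^a\rceil$ terms of one i.i.d.\ sequence with law $\mu$ therefore form an asymptotic AM with probability $1$.
\end{theorem}

\begin{proof}
Theorem \ref{thm:threshold} gives $a_{\rm mesh}\le a_{\rm Remez}$. Lemma \ref{lem:auerbach} with $B=2\lambda$ gives $a_{\rm Remez}\le a_{\rm rank}$. If $\Gamma(V_n,\A_n)\le C$, the Hahn--Banach theorem provides, for each $x$, coefficients with
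\[
v(x)=\sum_{y\in\A_n}\psi_y(x)v(y)\quad\forall v\in V_n,\qquad\sum_{y\in\A_n}|\psi_y(x)|\le C.
\]
These define a reproducing operator of norm at most $C$ and rank at most $|\A_n|$. Hence $a_{\rm rank}\le a_{\rm mesh}$.

For the last part, choose sequences $\{\rho^{(i)}_n\}_n$, $i\ge1$, whose exponents $r^*$ tend to $a_{\rm Remez}$. For each $j\ge1$ with $2^j\ge N_0$, let $n_j$ be the largest index with $N_{n_j}\le2^j$. Let
\[
\mu=c\sum_{i,j}2^{-i}j^{-2}\rho^{(i)}_{n_j},
\]
where $c$ normalizes the mass. For large $n$ and $j=\lceil\log_2N_n\rceil$, we have $V_n\subset V_{n_j}$ and $N_{n_j}<2N_n$. Therefore, for every $i$ and $B$,
\[
m_\mu(V_n,B)\le c^{-1}2^ij^2\,m_{\rho^{(i)}_{n_j}}(V_{n_j},B).
\]
So the exponent of $\mu$ is at most that of $\{\rho^{(i)}_n\}_n$ for every $i$.
\end{proof}

\subsection{Sampling from an invariant measure}

\begin{corollary}\label{cor:group}
Let a compact group act continuously and transitively on $D$, with invariant probability measure $\mu$. Let $V\subset C(D)$ be an invariant space of dimension $N$, and suppose that some set $Z$ of $m$ points has $\Gamma(V,Z)\le B$. Then under \eqref{eq:countN}, $M$ i.i.d.\ samples from $\mu$ satisfy $\Gamma(V,\A)\le2(2B)^k$ with probability at least $1-M^{-2}$. For a hierarchy of invariant spaces, $\rho_n\equiv\mu$ gives $r^*=a_{\rm mesh}$.
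\end{corollary}

\begin{proof}
We use the averaging argument of \cite{TT}; see also \cite[Lemma 5.3]{DP}. Let $0\ne v\in V$ and $S=\{|v|\ge\|v\|_\infty/B\}$. By invariance, for each group element $g$ there is $z\in Z$ with $gz\in S$. If $g$ has Haar distribution, then each $gz$ has law $\mu$, so $1\le m\mu(S)$. Thus $m_\mu(V,B)\le m$. Now apply Theorems \ref{thm:finite} and \ref{thm:optimal}.
\end{proof}

With Remark \ref{rem:complex}, this applies to trigonometric polynomials with any finite set of frequencies. It reduces the factor $N$ in \cite[Theorem 5.1]{DP} to $N^{1/k}$, up to a squared logarithm, at the price of a larger constant. Applied to the deterministic hyperbolic cross meshes of \cite[Theorem 1.1]{DP}, it recovers the exponent of the random meshes in \cite[Theorem 1.2]{DP}.

\section{Sharpness of the sample count}\label{sec:sharp}

One family of examples serves for both Theorem \ref{thm:finite} and Theorem \ref{thm:operator}. Here $\A$ denotes an arbitrary set of points, and $[q]=\{1,\dots,q\}$.

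\begin{theorem}\label{thm:sharp}
Let $B>1$ and let $k\ge1$ be an integer. There are $c,C>0$, depending only on $B$ and $k$, such that for infinitely many $N$ there are a finite set $D$ and an $N$-dimensional space $V\subset\R^D$ with the following properties.
\begin{enumerate}
\item Some operator on $C(D)$ of norm at most $B$ and rank at most $(k+2)N$ is the identity on $V$.
\item Some probability measure $\rho$ on $D$ has $m_\rho(V,B)\le CN$.
\item Every $\A\subset D$ with $|\A|\le c(N/\log N)^{1+1/k}$ has $\Gamma(V,\A)\ge B^{k+1}/2$.
\end{enumerate}
\end{theorem}

If $B>2^{k+2}$, then $B^{k+1}/2>2(2B)^k$. For such $B$, the exponent $1/k$ in Theorem \ref{thm:finite} is thus the smallest one compatible with the constant stated there. For any fixed $B>1$, letting $k$ grow shows that $mN^{o(1)}$ points cannot guarantee a constant that depends only on $B$.

\begin{proof}
Put $\ell=k+1$. Choose $\lambda\in[1,B)$ with $\lambda^\ell\ge\frac23B^\ell$, and let $\delta=\frac14\lambda^{-\ell}$.

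\emph{The space.} Let $q$ be a large power of $2$, and let $s$ be the smallest power of $2$ with $s\ge4\delta^{-2}\log q$. For large $q$, $s$ divides $q$. By Hoeffding's inequality, the inner product of two independent uniform vectors in $\{\pm1\}^s$ exceeds $\delta s$ in modulus with probability at most $2e^{-\delta^2s/2}\le2q^{-2}$. By a union bound there are $q$ sign vectors for which this happens for no pair. Extending them periodically, we obtain $s$-periodic functions $\omega_x:[q]\to\{\pm1\}$, $x\in[q]$, with
\begin{equation}\label{eq:orth}
\Big|\frac1q\sum_{y\in[q]}\omega_x(y)\omega_z(y)\Big|\le\delta,\qquad x\ne z.
\end{equation}

The matrix $G=(\omega_x(y)/q)_{x,y\in[q]}$ has rank at most $s$ and norm $1$ on $\ell_\infty^q$. On functions on $[q]^\ell$, let $G_j$ apply $G$ in the $j$th variable, and let $\Pi$ average the first variable over its residue class modulo $s$. Each of these operators has norm $1$ and rank at most $N:=sq^k$, and $\Pi$ is a projection of rank exactly $N$.

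Let $D=\{0,\dots,\ell\}\times[q]^\ell$, and write functions on $D$ as $f=(f_0,\dots,f_\ell)$. Define
\[
Tf=(\Pi f_0,\ \lambda G_1f_0,\ \lambda G_2f_1,\ \dots,\ \lambda G_\ell f_{\ell-1}),\qquad V=\{f:Tf=f\}.
\]
An element of $V$ is determined by an arbitrary $f_0$ in the range of $\Pi$, so $\dim V=N$. Also $\|T\|\le\lambda$, and $T$ has rank at most $(\ell+1)N$. This proves the first property. The second follows from Lemma \ref{lem:auerbach}, because $\lambda<B$.

Since $s\le8\delta^{-2}\log N$ and $q^\ell=(N/s)^{1+1/k}$, it remains to show that $\Gamma(V,\A)\ge B^\ell/2$ whenever $|\A|\le\delta^{\ell+1}q^\ell$.

\emph{An exceptional set.} For $1\le j\le\ell$, a \emph{$j$-fiber} is a subset of $[q]^\ell$ obtained by fixing the last $\ell-j$ coordinates. For $z\in[q]^\ell$, let
\[
E_0=\big\{y\in[q]^\ell:\ \big(j,(z_1,\dots,z_j,y_{j+1},\dots,y_\ell)\big)\in\A\ \text{ for some }1\le j\le\ell\big\}.
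\]
If $y$ and $z$ are independent and uniform, then $(z_1,\dots,z_j,y_{j+1},\dots,y_\ell)$ is uniform. The average over $z$ of the density of $E_0$ is therefore at most $|\A|/q^\ell\le\delta^{\ell+1}$. Fix $z$ for which this bound holds.

For $j=1,\dots,\ell$, obtain $E_j$ from $E_{j-1}$ by adding every $j$-fiber in which $E_{j-1}$ has relative density greater than $\delta$. Then $|E_j|\le|E_{j-1}|/\delta$, so $E:=E_\ell$ has density at most $\delta$. A fiber added after step $j$ either contains a given $j$-fiber or is disjoint from it. Consequently, \emph{every fiber is either contained in $E$ or meets $E$ in relative density at most $\delta$.} Also, $E$ is a union of $1$-fibers.

\emph{A function that is small on $\A$.} Define
\[
v_0(y)=\mathbf 1_{\{y\notin E\}}\prod_{i=1}^\ell\omega_{z_i}(y_i).
\]
This function is $s$-periodic in $y_1$, so it determines some $v\in V$. Let $1\le j\le\ell$ and $x\in[q]^\ell$, and let $U$ be the $j$-fiber through $x$. Since $v_j=\lambda^jG_j\cdots G_1v_0$,
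\begin{equation}\label{eq:vj}
|v_j(x)|=\lambda^j\,\Big|\frac1{|U|}\sum_{y\in U}\mathbf 1_{\{y\notin E\}}\prod_{i=1}^j\omega_{x_i}(y_i)\omega_{z_i}(y_i)\Big|.
\end{equation}

Suppose that $(j,x)\in\A$. If $U\subset E$, then $v_j(x)=0$. Otherwise $x_i\ne z_i$ for some $i\le j$, since equality for all $i\le j$ would give $U\subset E_0$. In this case, deleting the indicator in \eqref{eq:vj} changes the average by at most $\delta$. The resulting average factors over the coordinates, and has modulus at most $\delta$ by \eqref{eq:orth}. Hence $|v_j(x)|\le2\delta\lambda^\ell\le1$.

As $|v_0|\le1$, we conclude that $\|v\|_{\infty,\A}\le1$. On the other hand, \eqref{eq:vj} with $j=\ell$ and $x=z$ gives
\[
\|v\|_\infty\ge\lambda^\ell(1-\delta)\ge\tfrac34\lambda^\ell\ge\tfrac12B^\ell .\qedhere
\]
\end{proof}

\end{document}
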